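# Arbitrarily Slow Optimal Rates for Learning Neuronal Connectivity From Unbounded Spike Counts

Claude

*Autonomous unpublished manuscript*

Consistency theory for regularized generalized linear models (GLMs) of spike trains often assumes that spike counts are bounded, an assumption that the Poisson model itself violates. We study what can be guaranteed without it, for a fixed number of neurons and no external covariates. We construct one finite network, with two history lags and arbitrarily weak connections, that has the following property. Let $r_n$ decrease to zero with $\sqrt n\,r_n$ nondecreasing. Then, for a dense set of negative values of one intercept, the network is recurrent and the local minimax rate for estimating its parameters from $n$ bins is exactly of order $r_n$. The lower bound holds for a single connection, even when all other parameters are known. The upper bound is attained by a trimmed sparse group lasso, which is consistent in every recurrent network and root-$n$ consistent in every positive recurrent one. The network is specially designed and produces extremely large counts, so the result concerns the model rather than biological neurons.

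KEY WORDS: Counter machine; Generalized linear model; Minimax rate; Null recurrence; Sparse group lasso.

## 1. INTRODUCTION

Functional connectivity is commonly estimated by a Poisson regression of each neuron's spike count on the recent counts of the ensemble. The regressors are produced by the network being estimated. A longer recording therefore helps only if the network keeps visiting states in which its connections can be seen. This article shows that such visits can be made as rare as one likes, at a prescribed rate, within one finite-dimensional GLM.

### 1.1 Existing Work

Zhang et al. (2016) proposed the SIE-GLM, a sparse group lasso for this regression. For $C$ neurons and $n$ bins, they proved the rate $\sqrt{C/n}$ when $C^4/n\to0$ and the tuning parameter is $O(n^{-1/2})$. They assumed parameters of bounded $L_1$ norm (Condition A1), bounded counts (A2), and a normalized Gram matrix with eigenvalues bounded below (A3). They remarked that these conditions could be weakened.

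Exponential feedback from raw counts has long been known to cause explosion (Zeger and Qaqish 1988), and fitted spike train models are often unstable (Gerhard, Deger, and Truccolo 2017; Chen et al. 2019). Estimation theory has avoided the difficulty by transforming the counts (Fokianos and Tjøstheim 2011), allowing only inhibition (Hall, Raskutti, and Willett 2016), or clipping the counts (Mark, Raskutti, and Willett 2018).

For null recurrent Markov chains, the number of regenerations typically takes the place of the sample size (Karlsen and Tjøstheim 2001; Höpfner and Löcherbach 2003; Li, Tjøstheim, and Gao 2016). That theory takes the law of the return time as given. It does not say which laws a finite spiking network can produce. Arbitrarily slow rates are familiar in nonparametric problems (Devroye 1982), where the unknown is infinite-dimensional.

Our construction draws on computation by networks. Maass (1996) simulated machines with spiking neurons, and Siegelmann (1999) used a real coin bias as a store of information. Counter machines were used to prove that stability is undecidable by Gamarnik (2002), for constrained random walks, and by Baeumer and Kresin (2026), for signed ReLU Hawkes processes.

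### 1.2 Motivation for This Work

In a fixed Poisson network, the probability that A2 holds for $n$ bins decays geometrically. It is thus natural to try to delete A2, or to replace it by recurrence, which says that activity always subsides. We find out how far each attempt can go.

- A2 cannot be deleted. A single neuron can satisfy A1 and A3 and admit no consistent estimator.
- Recurrence suffices for consistency, provided that bins with a large history are discarded.
- Our main result is that recurrence guarantees no rate at all. Every rate $r_n\downarrow0$ with $\sqrt n\,r_n$ nondecreasing is the exact optimal rate in one fixed network, for a suitable value of one intercept.

To our knowledge, the last result is new for Poisson autoregressions even when $r_n$ is a power of $n$. It requires matching upper and lower bounds on truncated mean return times, including the contribution of every path on which the simulated machine malfunctions.

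Section 2 describes the estimator and the network, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendix.

## 2. METHODOLOGICAL DEVELOPMENT

### 2.1 Background of the Model

Let $N_c(k)$ be the count of neuron $c$ in bin $k$. Given the past, the counts in bin $k$ are independent Poisson variables with means $\lambda_c(k)$, where

$$\log\lambda_c(k)=\gamma_{c;0}+\sum_{i=1}^C\sum_{q=1}^Q\gamma_{c,i;q}N_i(k-q).\tag{2.1}$$

This is the model of Zhang et al. (2016) with equal history windows and no covariates. Write $\gamma_c$ for the vector of weights into neuron $c$, $\gamma_{c,i}$ for its block from neuron $i$, and $\theta_c=(\gamma_{c;0},\gamma_c)$.

The history $Z_k=(N(k),\dots,N(k-Q+1))$ is an irreducible Markov chain, and the regressor in bin $k$ is $(1,Z_{k-1})$. We call the state $0$ *rest* and take $Z_0=0$. Put

$$\tau=\min\{k\ge1:Z_k=0\},\qquad v_n=\frac{n}{E(\tau\wedge n)}.$$

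The network is recurrent if and only if $v_n\to\infty$. It is positive recurrent if and only if $v_n\asymp n$.

### 2.2 Trimmed SIE-GLM

For a set $\mathcal K$ of bins, consider the convex criterion

$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\{\lambda_c(k)-N_c(k)\log\lambda_c(k)+\log N_c(k)!\}+\mathcal P(\gamma_c),\tag{2.2}$$

where $\mathcal P(\gamma_c)=\eta\sum_i\{(1-\alpha)\sqrt Q\|\gamma_{c,i}\|_2+\alpha\|\gamma_{c,i}\|_1\}$, $\eta\ge0$ and $\alpha\in[0,1]$. Note that

$$\eta\|\gamma_c\|_1\le\mathcal P(\gamma_c)\le\sqrt Q\,\eta\|\gamma_c\|_1.\tag{2.3}$$

The SIE-GLM uses all $n$ bins. The *trimmed* SIE-GLM fixes $L\ge1$ and uses $\mathcal K=\{k\le n:\|Z_{k-1}\|_1\le L\}$.

### 2.3 A Network With a Programmable Return Time

**The machine.** A counter machine has a control state, which is a bit string of fixed length, and finitely many integer counters. In each step it sees its control state, which counters are positive, and fresh tosses of two coins. A fixed Boolean function then gives the next control state, an increment in $\{-1,0,1\}$ for each counter, and a halting bit. The coins show heads with probabilities $p$ and $1/e$.

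Our machine has a start state, which passes to step 1 below without changing the counters. It then repeats the following round.

1. Clear all counters except the main counter $u$. Replace $u$ by the least power $64^j>u$ with $j\ge1$.
2. Toss the first coin $64^j$ times, and let $y$ be the number of heads.
3. If $\lfloor y/16^j\rfloor\equiv2\pmod 4$, toss the second coin and halt unless it shows heads.

Round $j$ thus estimates the $j$th base-4 digit of $p$ and uses it to decide whether to risk halting. Unused control states halt. Before each instruction, the machine checks for negative counters, by incrementing, testing and decrementing, and halts if it finds one.

Write the Boolean function as a layered circuit of OR and NOR gates, each with one or two inputs from the preceding layer. Pad it so that layer $d\ge1$ contains the halting bit $H$ and two bits $G^+,G^-$ for each counter, whose increment is $G^--G^+$. Layer $d+2$ contains the new control state. Set $D=2d+4$.

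**The neurons.** The network has:

- a *carrier* $A$;
- two neurons $U_g,W_g$ for each gate $g$;
- for each counter, two *rings* $R^\pm_0,\dots,R^\pm_{D-1}$, indexed modulo $D$, and a *sign neuron* $B$;
- two *coin neurons* $X_1,X_2$ and a *probe* $Y$.

The total number $C_0$ of neurons is an absolute constant. We use the same symbol for a neuron and its count. A positive count represents the bit 1, and a silent coin neuron represents heads. The output of gate $g$ is $W_g$, so $H$ and $G^\pm$ are among the $W_g$. The first layer reads the sign neurons, the coin neurons and the outputs of layer $d+2$.

Fix $\varepsilon\in(0,1]$. Let $S$ be the sum of $A$ and all ring counts, and let $M$ be the number of terms in this sum. Put

$$\sigma=\frac{\varepsilon^2}{32M},\qquad\Delta_g=\varepsilon\{U_g-(1-\varepsilon/4)A\}.$$

In the table, counts refer to bin $k$ unless indicated, and the ring $R^\pm$ uses $G=G^\pm$.

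| Neuron | Log-intensity in bin $k+1$ |
|---|---|
| $A$ | $\sigma(S-H)$ |
| $U_g$ | $\sigma(S-H)-\varepsilon\times(\text{sum of the input counts of }g)$ |
| $W_g$ | $\Delta_g$ for a NOR gate, $-\Delta_g$ for an OR gate |
| $R_1$ | $\sigma(R_0-G-H)$ |
| $R_2$ | $\sigma(R_1-H)+\sigma\{R_0(k-1)-H(k-1)\}$ |
| $R_i$, $i\ne1,2$ | $\sigma(R_{i-1}-H)$ |
| $B$ | $\sigma(R_3^+-R_3^-)$ |
| $X_1$ | $b$ |
| $X_2$ | $0$ |
| $Y$ | $-\varepsilon A-\omega X_2$ |

For $b<0$ and $\omega\in[0,\varepsilon]$, this defines a network $\mathcal N(b,\omega)$ of the form (2.1), with $Q=2$ and $p=\exp(-e^b)$. Every neuron has $\|\gamma_c\|_1\le3\varepsilon$.

Once the carrier is large, it grows by repeated exponentiation until $H$ fires. A single input spike lowers the intensity of $U_g$ by a fixed proportion of the carrier's, so the gates become very reliable. A counter is stored as the difference between the numbers of exponentiations applied in its two rings, and the lag-two connection lets a ring skip one exponentiation. Meanwhile the carrier silences the probe. Information about $\omega$ therefore accumulates essentially only between runs of the machine.

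## 3. THEORETICAL PROPERTIES

We begin with an elementary consequence of explosion.

**Proposition 1.** *Let $C=1$ and $\log\lambda(k)=-\gamma N(k-1)+\varepsilon N(k-2)$, where $\varepsilon>0$ and $\gamma\in[\varepsilon,2\varepsilon]$. Almost surely, the smallest eigenvalue of the Gram matrix divided by $n$ is eventually larger than a positive constant. Nevertheless, no estimator of $\gamma$ is consistent at two different values of $\gamma$.*

Recurrence removes this obstacle.

**Theorem 1.** *Fix a recurrent network (2.1), and suppose that $\eta\sqrt{|\mathcal K|}$ is bounded by a constant. With probability tending to one, the trimmed criterion has a minimizer, and all its minimizers satisfy*

$$\|\hat\theta_c-\theta_c\|_2=O_P(v_n^{-1/2}).$$

*For fixed $C$, $Q$ and $L$, the bound is uniform over bounded sets of parameters on which $v_n\to\infty$ uniformly.*

In a positive recurrent network this gives the rate $n^{-1/2}$, without A2, A3 or any moment condition. The proof is a regeneration argument of the kind used in the literature cited above.

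Call a positive sequence $(r_n)$ *admissible* if it is nonincreasing, tends to zero, and has $\sqrt n\,r_n$ nondecreasing. By the definition of $v_n$, the rate in Theorem 1 is always admissible. Our main theorem is the converse, together with a matching lower bound. Let $P^n_\omega$ be the law of the first $n$ bins under $\mathcal N(b,\omega)$.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$ and an admissible sequence $(r_n)$. For every $b$ in a dense subset of $(-\infty,0)$, the following statements hold, with constants that do not depend on $n$ or on $\omega,\omega'\in[0,\varepsilon]$.*

*(a) The network $\mathcal N(b,\omega)$ is recurrent and $v_n\asymp r_n^{-2}$. Hence the trimmed SIE-GLM of Theorem 1 has error $O_P(r_n)$ for every neuron, uniformly in $\omega$.*

*(b) We have $\mathrm{KL}(P^n_\omega\|P^n_{\omega'})\lesssim(\omega-\omega')^2/r_n^2$. Hence there is $\delta>0$ such that, for each $\omega<\varepsilon$ and all large $n$, every estimator satisfies*

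$$\max_{\omega'\in\{\omega,\ \omega+2\delta r_n\}}P^n_{\omega'}(|\hat\omega-\omega'|\ge\delta r_n)\ge\frac14,$$

*even if all other parameters are known. If $\omega_n=o(r_n)$, the two error probabilities of any test of $\omega=0$ against $\omega=\omega_n$ sum to at least $1-o(1)$.*

*(c) If $\eta=\eta_n$ is deterministic and $n\eta r_n^2\to\infty$, then every minimizer of the untrimmed criterion satisfies $\|\hat\gamma_Y\|_1\to0$ in probability, although $\|\gamma_Y\|_1\ge\varepsilon$.*

The possible optimal rates thus include $n^{-\beta}$ for every $\beta\in(0,1/2]$, reciprocals of iterated logarithms, and rates slower than every computable one. They all occur with the same weights, and in every interval of negative values of $b$. Taking $\varepsilon$ and $|b|$ small places them in any neighborhood of the network of independent Poisson(1) neurons. The trimmed estimator attains each rate without knowing it.

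Part (c) applies to $\eta=n^{-1/2}$, a choice allowed by Zhang et al. (2016), whenever $n^{1/4}r_n\to\infty$. The SIE-GLM then shrinks all inputs of the probe to zero, although they can be estimated consistently.

## 4. DISCUSSION

For a fixed number of neurons, bounded counts can be replaced by positive recurrence at no cost in rate, provided that the likelihood is trimmed. Under recurrence alone, consistency survives but the optimal rate can be any admissible sequence. Without recurrence, consistency can be impossible.

The construction has three limitations.

- It uses exact zeros and exact equalities among the weights. We make no claim about generic weights.
- Its counts grow as towers of exponentials, so it cannot usefully be simulated. Clipping the regressors removes the phenomenon.
- We verify A3 in Proposition 1, but do not claim it for the full design of $\mathcal N(b,\omega)$. The lower bound is not caused by collinearity, since it concerns one unknown coefficient whose regressor is an iid Poisson train.

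We leave open whether one lag suffices, and whether the untrimmed, unpenalized estimator always attains the rate in Theorem 1.

## APPENDIX A: NOTATIONS AND SYMBOLS

- $\lesssim$, $\gtrsim$, $\asymp$: comparisons up to positive constants. In the proof of Theorem 2, these may depend on $\varepsilon$, $b$ and $(r_n)$, but not on time, $\omega$ or the starting state.
- $\Lambda_k$: the intensity of $A$ in bin $k$.
- $\phi(x)=e^{\sigma x}$, with $j$th iterate $\phi^j$.
- $I(x)=[x-x^{1/4},x+x^{1/4}]$, and $\zeta=\varepsilon/16$.
- $K$: a large integer depending only on $\varepsilon$. It is chosen so that the finitely many growth inequalities used below hold for $x\ge K/2$. Examples are $\phi(x)\ge Mx^2$, $\phi'(x)\ge1$ and $e^{\sigma x^{1/4}}\ge6$. Constants in $O(\cdot)$ bounds on failure probabilities do not depend on $K$.

## APPENDIX B: PROOFS OF RESULTS IN SECTION 3

**Proof of Proposition 1.** Suppose that two successive counts are $x,0$ with $x\ge K$. Except with probability $O(1/x)$, the next two are $x',0$ with $x'\ge2x$. This pattern therefore continues forever with probability at least $1/2$.

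Counts cannot decrease strictly forever, so $N(k)\ge N(k-1)$ infinitely often. At each such time $\lambda(k+1)\le1$, and with probability bounded below the next three counts are $0,x,0$ for some $x\ge K$. By Lévy's zero-one law, the pattern eventually holds almost surely.

From then on, every four bins contain regressors $(1,x,0)$, $(1,0,x)$ and $(1,x',0)$ with $x'\ge2x\ge2$. If their inner products with $u=(u_0,u_1,u_2)$ are at most $t$ in absolute value, then $|u_1|x\le2t$, $|u_0|\le3t$ and $|u_2|\le4t$. This gives the eigenvalue bound.

Let $\mathcal E$ be the set of paths that follow the pattern from bin 1. On $\mathcal E$, the intensities in odd bins do not depend on $\gamma$. The probability $\exp(-e^{-\gamma x})$ of each zero increases with $\gamma$. Thus every $P_\gamma$ dominates the nonzero measure $P_\varepsilon(\cdot\cap\mathcal E)$, which rules out consistency at two values. ∎

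**Proof of Theorem 1.** Let $n_z=\#\{0\le k<n:Z_k=z\}$, and let $\tau_1,\tau_2,\dots$ be the lengths of the excursions from rest. Then $n_0=\min\{j:\sum_{i\le j}(\tau_i\wedge n)\ge n\}$. Wald's identity, as in Erickson (1973), and Markov's inequality give

$$En_0\le2v_n,\qquad P(n_0\le j)\le j/v_n.\tag{B.1}$$

From any state with $\|z\|_1\le L$, the chain is at rest $Q$ bins later with probability bounded below. Hence $E|\mathcal K|\lesssim En_0+Q\lesssim v_n$.

An excursion visits a given unit vector $z$ with probability bounded below, through one spike followed by silence. The first $n_0-1$ excursions end before time $n$. By (B.1) and the law of large numbers, $v_n/n_*=O_P(1)$, where $n_*$ is the minimum of $n_z$ over $z=0$ and the unit vectors.

Write $\mathbf x_k=(1,Z_{k-1})$. Moving from $\theta_c$ to $\theta_c+u$ changes $|\mathcal K|$ times the criterion by at least

$$\sum_{k\in\mathcal K}\lambda_c(k)\{e^{\mathbf x_k^Tu}-1-\mathbf x_k^Tu\}-u^T\sum_{k\in\mathcal K}\{N_c(k)-\lambda_c(k)\}\mathbf x_k-O(\eta|\mathcal K|)\|u\|_2.$$

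For $\|u\|_2\le1$, the first sum is $\gtrsim n_*\|u\|_2^2$, because the regressors counted in $n_*$ form a basis. Membership in $\mathcal K$ is predictable, so the second sum is a martingale with mean square $\lesssim E|\mathcal K|$. The last two terms are therefore $O_P(\sqrt{v_n})\|u\|_2$.

For large fixed $t$ and large $n$, the change is thus positive on the sphere $\|u\|_2=t/\sqrt{v_n}$ with probability close to one. By convexity, minimizers exist and all lie inside that sphere. All constants are uniform over bounded parameter sets. ∎

Theorem 2 needs six lemmas. The first two program the machine.

**Lemma 1.** *There are $a_1,a_2,\ldots\in\{0,1\}$ such that $\pi(t)=\exp(-\sum_{j:64^j\le t}a_j)$ tends to zero and*

$$F(n):=\sum_{t=0}^{n-1}\pi(t)^D\asymp nr_n^2.$$

**Proof.** The function $f(t)=\inf_n r_n^2(n+t)$ is concave and nondecreasing. Admissibility gives $nr_n^2\le f(n)\le2nr_n^2$. Rescale so that $f(1)=1$. Put $w_0=1$, and let $w_j$ be the slope of the chord of $f$ over $[64^{j-1},64^j]$. Then $w_j$ is nonincreasing, tends to zero, and satisfies $\sum_{i\le j}64^iw_i\asymp f(64^j)$.

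Let $\beta=e^{-D}<1/128$ and $\pi_0=1$. Set $a_j=1$ exactly when $\beta\pi_{j-1}\ge w_j$, and put $\pi_j=\beta^{a_j}\pi_{j-1}$. Since $w_j\to0$, infinitely many $a_j$ equal 1. By induction,

$$w_j\le\pi_j\le\beta\pi_{j-1}+w_j/\beta.$$

Multiplying by $64^j$, summing, and using $64\beta<1/2$ gives $\sum_{i\le j}64^i\pi_i\asymp f(64^j)$. Finally, $\pi(t)^D=\pi_j$ for $64^j\le t<64^{j+1}$. ∎

From now on, let $b$ be such that the $j$th base-4 digit of $p=\exp(-e^b)$ is $1+a_j$ for all large $j$. These values are dense in $(-\infty,0)$, because finitely many initial digits are free. Note that $\pi(64t)\ge\pi(t)/e$ and $\pi(t)\ge1/t$ for $t\ge1$.

For a machine configuration $\xi$, let $T_\xi$ be the halting time and $|\xi|$ the largest absolute counter value. Let $\xi_0$ be the configuration at step 1 with all counters zero.

**Lemma 2.** *The machine can be implemented so that, for a constant $\rho$, all $\xi$ and all $t\ge0$,*

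$$P(T_{\xi_0}>t)\gtrsim\pi(t),\qquad P(T_\xi>t)\lesssim(1+|\xi|)^\rho\pi(t).$$

**Proof.** Clearing, copying, counting heads, and multiplying or dividing by a constant are each done by a fixed number of countdown loops. Each routine first clears its scratch counters, and takes time linear in the counters it uses.

In step 1, divide a copy of $u$ by 64 until it vanishes, making at least one pass. In each pass, multiply another counter, initially 1, by 64. In step 3, divide a copy of $64^j-1$ by 64 until it vanishes, dividing $y$ by 16 in each pass. The costs form geometric sums, so round $j$ takes $\asymp64^j$ steps.

For large $j$, the fractional part of $4^jp$ lies in $[1/3,2/3]$. The digit is then read correctly whenever $|y/64^j-p|<4^{-j}/3$. By Hoeffding's inequality, the probability $q_j\in[1/e,1]$ of surviving round $j$ satisfies

$$|q_j-e^{-a_j}|\le2\exp(-2\cdot4^j/9)$$

for large $j$. Hence $\prod_{j=i}^lq_j\asymp\exp(-\sum_{j=i}^la_j)$, uniformly in $i\le l$. The first bound follows.

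Now start from any $\xi$. A routine entered at an arbitrary instruction ends in time $O(1+|\xi|)$. The two outer loops make logarithmically many passes, and each pass enlarges the counters by at most a constant factor. So there is $t_1\asymp(1+|\xi|)^\rho$ such that, by time $t_1$, the machine has halted or has carried out a complete step 1, with result at most $t_1$. For $t\ge2t_1$, surviving the subsequent rounds up to time $t$ has probability $\lesssim\pi(t)/\pi(t_1)\le t_1\pi(t)$. For $t<2t_1$, use $2t_1\pi(t)\ge1$. ∎

Next we store an integer in two noisy counts. Call $x,y\ge K$ *separated* if $\phi^j(I(x))$ and $\phi^l(I(y))$ are disjoint for all $j,l\ge0$. The map $\phi$ is increasing, and its orbits in $[K/2,\infty)$ increase to infinity. Hence there is a unique integer $\mathrm{val}(x,y)$ such that the first interval lies to the right of the second exactly when $\mathrm{val}(x,y)+j-l>0$.

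**Lemma 3.** *(i) If $x\ge K$ and $\phi(x)/2\le x'\le3\phi(x)$, then $I(x')\subset\phi(I(x))$.*

*(ii) Suppose that $x,y$ are separated, $x',y'\ge K$, $I(x')\subset\phi^j(I(x))$ and $I(y')\subset\phi^l(I(y))$. Then $x',y'$ are separated, with value $\mathrm{val}(x,y)+j-l$.*

*(iii) With probability at least $1/2$, two independent Poisson counts with means at least $\phi(K)$ are within a factor 2 of their means and are separated.*

**Proof.** For (i), $I(x')\subset[\phi(x)/4,6\phi(x)]\subset\phi(I(x))$. Part (ii) follows from the definitions.

For (iii), let $x,y$ have means $\lambda\ge\mu$. Both are within a factor 2 of their means except with probability $O(1/\mu)$. Fix such an $x$. For such a $y$, we have $I(y)\subset J=[\mu/4,4\mu]$. The intervals $\phi^j(I(x))$, $j\ge1$, lie to the right of $J$. Separation can therefore fail only if $\phi^l(I(y))$ meets $I(x)$ for some $l\ge0$.

Successive intervals $\phi^l(J)$ are more than a factor 4 apart, and $I(x)\subset[x/2,2x]$. So at most one $l$ is possible. For this $l$, the interval $\{t\in J:\phi^l(t)\in I(x)\}$ has length $O(\mu^{1/4})$. Indeed, if $l=0$ then $x\le8\mu$. If $l\ge1$, then $\phi^l(t')/\phi^l(t)\ge e^{\sigma(t'-t)}$ for $t'\ge t$, so the length is at most $(\log4)/\sigma$.

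The bad values of $y$ thus lie in an interval of length $O(\mu^{1/4})$. Each has probability $O(\mu^{-1/2})$, which proves (iii). ∎

We now describe correct operation. Call bin $k$ *accurate* if:

- $|A(k)-\Lambda_k|\le\zeta\Lambda_k$, and every ring count is at most $2\Lambda_k$;
- $U_g(k)\ge(1-\zeta)\Lambda_k$ for each gate whose inputs were silent in bin $k-1$;
- $U_g(k)\le(e^{-\varepsilon}+\zeta)\Lambda_k$ for every other gate.

Since $e^{-\varepsilon}\le1-\varepsilon/2$, an accurate bin satisfies

$$S(k)\le2M\Lambda_k,\qquad|\Delta_g(k)|\ge\varepsilon^2\Lambda_k/8\ge2\sigma S(k).\tag{B.2}$$

Moreover, $\Delta_g(k)>0$ exactly when the inputs of $g$ were silent.

Call $Z_k$ *running* if $H(k-1)=0$, $A(k)\ge\max\{K,S(k-1)\}$, and every gate satisfies

$$|\Delta_g(k)|\ge2\sigma S(k),\qquad W_g(k)\in\{0\}\cup[2S(k),\infty).$$

The *contents* of a ring are $x_1(k)=R_1(k)+R_0(k-1)$ and $x_i(k)=R_i(k)$ for $i\ne1$. In a running state, every content is at most $S(k)$. Call a running state *ready* if all contents are at least $K$ and all pairs $(x_i^+,x_i^-)$ are separated.

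Suppose that $Z_k$ is running and $H(k)=0$, so that $\Lambda:=\Lambda_{k+1}=\phi(S(k))$. In bin $k+1$, each $W_g$ has intensity at least $\Lambda^2$ or at most $\Lambda^{-2}$. The neuron $R_{i+1}$ has intensity $\phi(x_i(k))\in[1,\Lambda]$, except that $R_1$ has intensity at most $1/\Lambda$ when $G(k)>0$. Call the step to $k+1$:

- *sound* if bin $k+1$ is accurate and each $W_g(k+1)$ is at least $\Lambda^2/2$ or is zero, according as its intensity is large or small;
- *faithful* if each ring count is within a factor 2 of its intensity, except that $R_1(k+1)=0$ when $G(k)>0$;
- *good*, when $Z_k$ is ready, if it is sound and faithful and each $B$ fires exactly when its pair $(x_3^+(k),x_3^-(k))$ has positive value.

By (B.2), a sound step leads to a running state with $A(k+1)\ge2A(k)$.

If instead $Z_k$ is running and $H(k)>0$, call the step *good* if $A$, all $U_g$ and all ring neurons are silent in bin $k+1$. Such a step is a *shutdown*.

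**Lemma 4.** *Let $Z_k$ be ready, or running with $H(k)>0$. Follow the chain until a shutdown or the first step that is not good.*

*(i) After $t$ good steps without shutdown, $A\ge2^tK$. The next step fails to be good with conditional probability at most $2^{-t-2}$, even given both entire coin trains.*

*(ii) If $H(k)=0$, good steps carry out $D$ independent runs of the machine. Their initial configurations are determined by $Z_k$, with counters within 1 of values of pairs in $Z_k$. A run that halts at its step $T$ makes $H$ fire between bins $k+T$ and $k+D(T+1)$. After bin $k+2d$, $H$ fires only in this way.*

*(iii) In the bin following a shutdown, all intensities are at most 1. Two bins after the shutdown, the chain is at rest with probability at least $e^{-2C_0}$.*

**Proof.** In a good step from a ready state with $H=0$, each content $x$ moves one position and becomes a number in $[\phi(x)/2,3\phi(x)]$. The exception is that it passes unchanged from position 0 to position 1 when $G$ fires. By Lemma 3, the new state is ready. The values of the pairs are preserved, except that the value leaving position 0 changes by $1\{G^->0\}-1\{G^+>0\}$.

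A content is unchanged at most once in any two steps, and otherwise at least quadruples. After $t$ steps, the smallest content $x_*$ is therefore at least $2^{t-1}K$. Separation makes the log-intensity of each $B$ at least $\sigma x_*^{1/4}$ in absolute value, with the correct sign. By the Chebyshev and Markov inequalities, the next step fails with probability $O(1/x_*)$.

If $H>0$, then $H\ge2S$. The neurons required to be silent then have intensities at most $e^{-\sigma S}$, so the step fails with probability $O(1/A)$. The coin neurons have no inputs, so conditioning on their trains does not change the transition laws of the other neurons. This proves (i) for large $K$.

During good steps, each gate computes its output with a delay of two bins. Suppose that the first layer reads a control state, signs and coins in bin $t>k$. In bin $t+2d$, the bits $H$ and $G^\pm$ appear, just as the pairs that were at position 4 in bin $t$ reach position 0. The updated pairs reach position 3 in bin $t+2d+3$. In bin $t+D$, they are at position 4, and their signs appear together with the new control state. This is one machine step. Different residues of $t$ modulo $D$ use disjoint coin tosses, which proves (ii).

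Part (iii) follows from the table. For $R_2$, the lag-two term is nonpositive because $H\ge R_0$ in the bin where $H$ fired. If the bin after the shutdown is silent, the intensities in the next bin are again at most 1. ∎

The next lemma shows that the network recovers from any malfunction.

**Lemma 5.** *From any state, with probability bounded below, the chain is at rest, ready, or running with $H>0$ at one of the next eight times.*

**Proof.** Start at time 0. Call a bin *typical* if every neuron with intensity at most $2K$ is silent and every other count has relative error at most $\zeta$. Given any past, this has probability bounded below. Suppose first that successive bins are typical.

For $k\ge2$, all ring intensities are at most $\max(2K,\Lambda_k)$. This is immediate except for $R_2$, whose log-intensity is at most

$$\sigma\{R_1(k-1)-H(k-1)\}+\log\Lambda_{k-1}.$$

If $\Lambda_{k-1}\le2K$, then $R_1(k-1)=0$ and the intensity is at most $2K$. Otherwise $\log\Lambda_{k-1}\le\sigma A(k-1)$, and it is at most $\Lambda_k$.

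Suppose that $\Lambda_k\le2K$ for some $k\in\{2,3,4\}$. Then $A$, the $U_g$ and the rings are silent in bin $k$. All neurons are consequently silent in bins $k+1$ and $k+2$, and the chain is at rest.

Otherwise, bins 2, 3 and 4 are accurate. By (B.2), for $k=3,4$ each $W_g$ has intensity at most 1 or at least $\Lambda_k^2$. Hence $W_g(k)=0$ or $W_g(k)\ge\Lambda_k^2/2\ge2S(k)$. Now $H(3)>0$ would force $\Lambda_4\le1$, so $H(3)=0$. Then $A(4)\ge\phi(S(3))/2\ge S(3)\ge K$, and $Z_4$ is running.

From this state we prescribe up to four sound steps, in place of typical ones, and stop if $H$ fires. In the first two, require $K\le R_i\le2\Lambda$ for $i\ne1$. This has probability bounded below, since the intensities lie in $[1,\Lambda]$ and the counts are conditionally independent. All contents are now at least $K$.

In the last two steps, also require faithfulness, and separation at the positions $i\ne1$. By Lemma 3(iii), this again has probability bounded below. In the final step, position 1 inherits separation from position 0. Thus $Z_8$ is ready. ∎

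**Lemma 6.** *We have $E(\tau\wedge n)\asymp F(n)$. Moreover, for each fixed $\kappa>0$,*

$$E\sum_{k=0}^{n-1}e^{-\kappa A(k)}\lesssim v_n.\tag{B.3}$$

**Proof.** *Lower bound.* We choose a ready state $Z_1$ with $N(0)=0$. Give every pair the contents $(K,2K)$, which are separated with value 0. Take $A$ large, $U_g\in\{0,2A\}$ and $W_g\in\{0,2S\}$, with the remaining neurons silent. Make these choices so that the circuit inputs encode the start state, and each later stage of the circuit holds the corresponding stage of the step from the start state to $\xi_0$.

This state has positive probability, not depending on $\omega$. Under good steps, all $D$ runs start from $\xi_0$ and $H$ stays silent until one of them halts. Lemmas 2 and 4 give $P(\tau>t)\gtrsim\pi(t)^D$. Summing over $t<n$ gives the lower bound.

*Attempts.* From any state $z$, define an *attempt* as follows. Run until one of the outcomes in Lemma 5 occurs, for at most eight steps. Stop if the chain is at rest or no outcome has occurred. Otherwise, continue until the first step that is not good, or until two bins after a shutdown.

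Let $\nu$ be the length of the attempt. The machine halts almost surely, since $\pi(t)\to0$. Lemmas 4 and 5 therefore give $\nu<\infty$ and a constant $\delta_0>0$ with

$$P_z(\tau\le\nu)\ge\delta_0,\qquad P_z(\nu>t,\ \text{no shutdown in the attempt})\lesssim2^{-t}.\tag{B.4}$$

*Heights.* Let $h(Z_k)$ be the least $h\ge0$ with $\max\{S(k),S(k-1)\}\le\phi^h(K)$. Given height $h$, the conditional mean of $S(k+1)$ is at most $M\{\phi^{h+1}(K)\}^2\le\phi^{h+2}(K)$. By Markov's inequality, the next height exceeds $h+2+j$ with probability at most $4^{-j}$. Hence the sum $\Xi_t$ of the positive parts of the first $t$ height increments satisfies

$$E_ze^{\Xi_t}\le K_1^t\tag{B.5}$$

for a constant $K_1$.

In a ready state of height $h$, the contents lie in $[K,\phi^h(K)]$, so all values are $O(1+h)$. Apply Lemmas 2 and 4(ii), using (B.5) to control the height after the first eight steps. This gives

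$$P_z(\nu>t)\lesssim\{1+h(z)\}^{\rho D}\pi(t)^D.\tag{B.6}$$

Next, $\Gamma=\{h(Z_\nu)-h(z)\}^+$ has an exponential tail, uniformly in $z$. Indeed, $S=0$ at a shutdown and the next $S$ has mean at most $M$. In that case $h(Z_\nu)$ itself has an exponential tail, by (B.5) for the one remaining step. Without a shutdown, (B.4) and (B.5) bound the probability that $\Gamma>s$ by a constant times $2^{-t}+K_1^te^{-s}$. Take $t$ to be a small multiple of $s$.

We can therefore fix $\chi>0$ so small that $E_z(e^{\chi\Gamma}-1)\le\delta_0/2$ for all $z$. By (B.4),

$$E_z(e^{\chi\Gamma};\ \tau>\nu)\le1-\delta_0/2.$$

*Upper bound.* Put $\psi=\sup_ze^{-\chi h(z)}E_z(\tau\wedge n)$, which is at most $n$. By the strong Markov property,

$$E_z(\tau\wedge n)\le E_z(\nu\wedge n)+\psi\,e^{\chi h(z)}E_z(e^{\chi\Gamma};\ \tau>\nu).$$

With (B.6), this gives $\psi\le K_2F(n)+(1-\delta_0/2)\psi$ for a constant $K_2$. Hence $\psi\lesssim F(n)$. Since $F(n)=o(n)$, the network is recurrent.

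*Proof of (B.3).* By Lemma 4(i), one attempt contributes at most $11+\sum_{t\ge0}\exp(-\kappa2^tK)$ to the sum. By (B.4), an excursion from rest uses at most $1/\delta_0$ attempts in expectation. By (B.1), the expected number of excursions begun before time $n$ is at most $2v_n$. ∎

**Proof of Theorem 2.** Lemmas 1 and 6 give $v_n\asymp r_n^{-2}$. The constants do not depend on $\omega$, because the probe influences no neuron and its intensity is always at most 1. Theorem 1 then gives (a).

For (b), only the conditional law of the probe depends on $\omega$. For Poisson laws,

$$\mathrm{KL}\{\mathrm{Poi}(\lambda)\,\|\,\mathrm{Poi}(\lambda')\}\le\tfrac12\max(\lambda,\lambda')\log^2(\lambda/\lambda').$$

The count $X_2(k)$ is independent of $A(k)$ and has second moment at most 2. The chain rule and (B.3) yield

$$\mathrm{KL}(P^n_\omega\|P^n_{\omega'})\le(\omega-\omega')^2\,E\sum_{k<n}e^{-\varepsilon A(k)}\lesssim\frac{(\omega-\omega')^2}{r_n^2}.$$

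By Pinsker's inequality, the total variation distance is $\lesssim|\omega-\omega'|/r_n$. This proves the statement about tests. Now choose $\delta$ so that the distance is at most $1/2$ when $\omega'=\omega+2\delta r_n$. The events $\{|\hat\omega-\omega|<\delta r_n\}$ and $\{|\hat\omega-\omega'|<\delta r_n\}$ are disjoint. So one of them has probability at most $3/4$ under its own parameter.

For (c), let $\ell(\theta)\ge0$ be the probe's negative log-likelihood, summed over all $n$ bins. Fix $t\in(0,1/2]$. At the parameter $t\theta_Y$, a bin with true intensity $\lambda\le1$ has fitted intensity $\lambda^t$. Since $\log y!\le y(y-1)$, its conditional expected loss is at most

$$\lambda^t+t\lambda\log(1/\lambda)+\lambda^2\le3\lambda^t.$$

In bin $k+1$ we have $\lambda\le e^{-\varepsilon A(k)}$, so (B.3) gives $\ell(t\theta_Y)=O_P(r_n^{-2})$. Comparing any minimizer with $t\theta_Y$ and using (2.3),

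$$\|\hat\gamma_Y\|_1\le\frac{\ell(t\theta_Y)}{n\eta}+\sqrt2\,t\|\gamma_Y\|_1=o_P(1)+\sqrt2\,t\|\gamma_Y\|_1.$$

Letting $t\downarrow0$ completes the proof. ∎
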